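\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}

\title{Sharp efficiency bounds for decomposing economic dispatch and frequency regulation with an inexact price offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Mallada and Wierman showed that joint economic dispatch and frequency regulation on a DC network splits into a slow and a fast sub-problem at no cost, provided that the operator knows an exact price offset. They left open the loss caused by an inexact offset. We bound this loss in two ways, in both cases for a dispatch that leaves regulation feasible. First, for finite scenario trees, strongly convex dispatch costs and bounded marginal costs, we find for every network the best constant in a bound that is linear in the distance to the exact offset. The constant is $\sqrt N$ on radial networks with $N$ nodes. With equal susceptances, it is at most $\sqrt N$ times the number of spanning trees, and it is exponential in $N$ on square grids. Second, we compare the offset with the prices that are actually realized. Suppose that, in every direction, its bias is at most a fraction $\rho<1$ of its mean absolute error, and let $\theta=2\rho/(1-\rho)$. Then, for any network and any convex costs, the loss is at most $\theta$ times the value of perfect information. If demand is log-concave in each period, the loss is at most $\theta^2$ times the Jensen gap of the optimal dispatch. Both factors are best possible.
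\end{abstract}

\section{Introduction}

An Independent System Operator (ISO) balances the grid with resources that move at very different speeds. \emph{Economic dispatch} fixes the output of slow generators for several minutes, before the demand over those minutes is known. \emph{Frequency regulation} then uses fast generators to cover whatever imbalance appears. The first decision shapes the cost of the second, so the two layers must be coordinated.

Cai, Mallada and Wierman~\cite{CMW} proved that one number per node is enough coordination. Their decomposition theorem subtracts a linear term $\delta^\top x$ from the cost of the slow generation $x$. If the \emph{offset} $\delta$ is the expected cumulative difference between the nodal prices of the two layers, then the layered solution is optimal for the joint problem. However, the prices in this formula are the multipliers of the joint problem, which is the problem that the ISO wants to avoid solving. The authors of~\cite{CMW} single out the effect of estimation errors as an important extension, and they explore it by simulation.

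\subsection{Contributions of this paper}

To our knowledge, no bound on this effect is available. Later work studies decomposition across timescales in online control~\cite{GCW} and relates price consistency to the efficiency of two-settlement markets~\cite{MP,YGM}. Empirical studies use the Sharpe ratio of virtual trades as a proxy for inefficiency~\cite{LYW}. Here we turn the sufficiency part of the decomposition theorem into sharp quantitative statements. The answer depends on which prices the offset is compared with.

In the case of the \emph{optimal prices} (Theorem~\ref{thm:abs}), we use the error model of the simulations in~\cite{CMW}. Assume a finite scenario tree, $\alpha$-strongly convex dispatch costs, marginal costs in an interval of length $\Lambda$, and a dispatch that is constrained to be feasible in all scenarios. Then an error $\epsilon$ in the offset costs at most $\kappa\Lambda\|\epsilon\|/\alpha$, where $\kappa$ is an explicit constant of the network. For every network, no smaller constant works. Section~\ref{sec:top} shows that $\kappa$ is small on radial networks but can be exponentially large on meshed ones. It also identifies the graphs on which bounds on the susceptances are enough to bound $\kappa$.

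In the case of the \emph{realized prices} (Theorem~\ref{thm:rel}), the network drops out. For any convex costs and any feasible dispatch, we bound the loss through the ratio of the bias of the offset to its mean absolute error, provided that this ratio is below one. The ratio involves only prices that the ISO observes in operation. For general demand, the bound is of first order in the ratio. For log-concave demand it is of second order, even with linear bids. Neither bound needs curvature or a price cap, and Section~\ref{sec:case} shows that both constants are exact.

\section{System Model}

We work in the model of~\cite{CMW}, with weaker assumptions on costs and demand. The network is a connected simple graph with $N$ nodes, and a dispatch interval has $K\ge2$ periods. Norms are Euclidean, and $t_+=\max\{t,0\}$.

\subsection{Stochastic demand}

The demand is a random path $d=(d_1,\dots,d_K)$ with law $P$. Each $d_k\in\R^N$ is integrable, and $d_1$ is deterministic. The scenario trees of~\cite{CMW} are the case of finitely many outcomes. We call $d_k$ \emph{log-concave} if it is constant or has a log-concave density on an affine subspace. Gaussian vectors, and their restrictions to convex sets, are examples. We never restrict the dependence between periods.

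\subsection{Generation}

Node $n$ has a dispatch generator with output $x_n$, which is held over the whole interval. It also has a regulation generator with output $u_n$, which is chosen anew in each period. Their costs per period are convex functions $c^b_n,c^p_n:\R\to\R$, and we write $c(x)=\sum_nc^b_n(x_n)$. The capacity limits are $x\in X$ and $u\in U$, where $X$ is a compact box and $U$ is a closed box, possibly unbounded. The \emph{marginal costs} of a generator are the slopes of its cost within its capacity range.

\subsection{Network constraints}

Let $C$ be the incidence matrix, $B=\mathrm{diag}(B_l)$ the matrix of positive susceptances, $L=CBC^\top$ and $H=BC^\top L^\dagger$. With line limits $\bar g$, the admissible injections form the polytope
\[
\mathcal P=\{p\in\R^N:\ \one^\top p=0,\ -\bar g\le Hp\le\bar g\}.
\]
By a \emph{network} we mean the graph and its susceptances. An \emph{instance} adds limits, costs and demand.

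\subsection{System operator's objective}

The cheapest way to serve a net demand $y$ by regulation costs
\[
V(y)=\min\Big\{\sum_nc^p_n(u_n):\ u\in U,\ u-y\in\mathcal P\Big\},
\]
with $V(y)=\infty$ if this is infeasible. The function $V$ is convex and lower semicontinuous, and its subgradients are the nodal prices. The joint problem is
\[
SYSTEM:\quad\min_{x\in X}\ F(x)=\E f(x,d),\qquad f(x,d)=Kc(x)+\sum_{k=1}^KV(d_k-x).
\]
We assume that its value is finite, fix a solution $x^*$, and put $\Loss(x)=F(x)-F(x^*)$.

\emph{System prices} are integrable random vectors $\pi^*_k\in\partial V(d_k-x^*)$, with $\pi_1^*$ deterministic, such that $x^*$ minimizes $Kc(x)-\E[\sum_k\pi_k^*]^\top x$ over $X$. On a finite tree these are the Karush-Kuhn-Tucker (KKT) conditions, and system prices exist because all constraints are linear.

Losses will also be compared with the \emph{value of perfect information} and with the \emph{Jensen gap}:
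\[
I=F(x^*)-\E\min_{x\in X}f(x,d),\qquad J=F(x^*)-f(x^*,\E d).
\]
By Jensen's inequality, both lie between zero and the \emph{cost of uncertainty} $F(x^*)-\min_{x\in X}f(x,\E d)$.

\section{Architectural Decomposition with an Inexact Offset}

In this notation, the slow sub-problem of~\cite{CMW} is
\[
ED(\delta):\quad\min_{x\in X}\ Kc(x)+KV(d_1-x)-\delta^\top x .
\]
Given its solution $\hat x$, the fast sub-problem $FR$ of period $k$ is the minimization that defines $V(d_k-\hat x)$. By the KKT conditions, $\hat x$ solves $ED(\delta)$ if and only if there is a \emph{dispatch price} $\pi^0$ with
\begin{equation}\label{eq:kkt}
\pi^0\in\partial V(d_1-\hat x),\qquad \hat x\in\arg\min_{x\in X}\ Kc(x)-(K\pi^0+\delta)^\top x .
\end{equation}
An \emph{exact offset} is $\delta^*=\E\sum_k(\pi^*_k-\pi^*_1)$, for any system prices. Taking $\pi^0=\pi_1^*$ in~\eqref{eq:kkt} shows that $x^*$ solves $ED(\delta^*)$. With strictly convex costs the solution is unique, and this is Theorem~1(a) of~\cite{CMW}.

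\subsection{Errors relative to the optimal prices}

An inexact offset can make $FR$ infeasible. The remedy proposed in~\cite{CMW} is to add to $ED(\delta)$ the constraint that $FR$ be feasible in every scenario. We call this problem \emph{robust} $ED(\delta)$. A solution of $ED(\delta)$ that happens to be feasible also solves the robust problem.

\begin{definition}
A set $A$ of nodes and a set $Z$ of lines, with $|A|=|Z|+1$, form a \emph{basis} if no nonzero $z$ supported on $A$ satisfies $\one^\top z=0$ and $(Hz)_Z=0$. A \emph{basic price} is a vector $\pi=\lambda\one+H^\top\mu$ such that, for some basis, $\mu$ is supported on $Z$ and $0\le\pi_a\le1$ for all $a\in A$. The \emph{condition number} of the network is
\[
\kappa=\max\{\|m-\pi\|:\ \pi\text{ a basic price},\ m\in[0,1]^N\}.
\]
\end{definition}

A basic price arises when the lines in $Z$ are congested and the generators in $A$ are marginal, with marginal costs in $[0,1]$. It is determined by its values on $A$, so the maximum is finite and attained.

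\begin{theorem}[Sensitivity]\label{thm:abs}
Suppose that the scenario tree is finite, that the dispatch costs are $\alpha$-strongly convex, and that the marginal costs of all generators lie in a common interval of length $\Lambda>0$. Let $\delta^*$ be an exact offset.
\begin{itemize}
\item[(a)] For every $\delta$, the solution $\hat x$ of robust $ED(\delta)$ satisfies
\[
\Loss(\hat x)\le\kappa\,\frac{\Lambda}{\alpha}\,\|\delta-\delta^*\|.
\]
\item[(b)] For every network, every $K\ge2$ and every $\alpha>0$, no constant smaller than $\kappa$ makes (a) true for all instances. This remains so if all costs are strictly convex quadratics.
\end{itemize}
\end{theorem}

All proofs are deferred to the Appendix, except for the examples of Section~\ref{sec:case}. Part (a) adapts the error bounds for linear systems that go back to Hoffman~\cite{Hoffman}. Sharp constants for linear programs are studied in~\cite{Li}, and the circuit technique that we use is surveyed in~\cite{ENV}. Part (b) shows that an error in the offset alone can realize the worst case on every network. Since $\kappa$ can be enormous, closeness to $\delta^*$ is in general a weak guarantee. This leads us to a second notion of error.

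\subsection{Errors relative to the realized prices}

The offset is a forecast of a cumulative price difference, so it can be checked against the difference that occurs.

\begin{definition}
A \emph{run} with offset $\delta$ consists of a pair $(\hat x,\pi^0)$ that satisfies~\eqref{eq:kkt} and $F(\hat x)<\infty$, together with integrable regulation prices $\pi_k\in\partial V(d_k-\hat x)$. Its \emph{forecast error} and its \emph{relative bias} are
\[
e=\sum_{k=1}^K(\pi_k-\pi^0)-\delta,\qquad
\sup_{h\in\R^N}\frac{|\E\,h^\top e|}{\E\,|h^\top e|}\in[0,1],
\]
where $0/0=0$. If solutions or prices are not unique, any choice is allowed.
\end{definition}

\begin{theorem}[Approximate decomposition]\label{thm:rel}
Consider any instance and any run with relative bias at most $\rho<1$. Let $\theta=2\rho/(1-\rho)$.
\begin{itemize}
\item[(a)] $\Loss(\hat x)\le\theta I$.
\item[(b)] If every $d_k$ is log-concave, then $\Loss(\hat x)\le\theta^2J$.
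\item[(c)] For each $\rho\in(0,1)$, neither factor can be lowered, even on a single node. Without log-concavity, the loss is not bounded by any multiple of $J$.
\end{itemize}
\end{theorem}

For example, a relative bias of $5\%$ loses less than $11\%$ of the cost of uncertainty. With log-concave demand it loses less than $1.2\%$. These figures hold whatever the size, topology and congestion of the network.

The relative bias equals one if some combination $h^\top e$ is a nonzero constant, and the theorem is then silent. Such a component can be split off. The proof shows that if the hypothesis holds for $e-e_0$ in place of $e$, with $e_0$ deterministic, then (a) and (b) hold with the extra term $(1+\theta)\|e_0\|\,\mathrm{diam}\,X$.

Theorem~\ref{thm:rel} also gives a guarantee in advance, when the formula of~\cite{CMW} is evaluated with wrong probabilities.

\begin{corollary}[Misspecified probabilities]\label{cor}
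Let $Q$ have a density with respect to $P$ that is proportional to a function with values in $[1,\gamma]$. Let $\hat x$ solve $SYSTEM$ under $Q$, with system prices and corresponding exact offset $\delta$. Then $\hat x$ solves $ED(\delta)$, uniquely if the dispatch costs are strictly convex. Under $P$, it is feasible and $\Loss(\hat x)\le(\gamma-1)I$. If every $d_k$ is log-concave under $P$, then $\Loss(\hat x)\le(\gamma-1)^2J$.
\end{corollary}

The case $\gamma=1$ is Theorem~1(a) of~\cite{CMW}. We do not revisit the necessity statement in part (b) of that theorem.

Relative bias is a reparametrization of the gain-loss ratio of Bernardo and Ledoit~\cite{BL}, who also linked that ratio to bounded changes of measure. Part (a) of Theorem~\ref{thm:rel} is elementary, and the main work is in part (b). Its closest precedent is the analysis of Levi, Perakis and Uichanco~\cite{LPU}, who use log-concavity to control relative regret in the scalar newsvendor problem. In higher dimensions, second-order bounds follow from strong convexity of the expected recourse cost~\cite{Schultz}, but the modulus depends on the density and on the recourse problem. Part (b) was suggested by the variance inequality of Delalande and M\'erigot~\cite{DM} for optimal transport potentials, whose constant involves the oscillation of the potentials. See~\cite{LM} for sharp stability of potentials under uniform log-concavity. Our proof does not use these inequalities. It combines the localization lemma of Lov\'asz and Simonovits~\cite{LS} with a sharp one-dimensional estimate, which produces the scale $J$ and the exact constant.

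\section{The Role of the Network}\label{sec:top}

It is well known that loop flows can push nodal prices outside the range of marginal costs, see e.g.~\cite{WVSO}. This section quantifies the consequences for $\kappa$. Let
\[
\tau=\sum_{\mathcal T}B_{\mathcal T},\qquad B_{\mathcal T}=\prod_{l\in\mathcal T}B_l,
\]
where $\mathcal T$ ranges over the spanning trees. With unit susceptances, $\tau$ counts these trees. Note that a common rescaling of the susceptances does not change $H$ or $\kappa$. A \emph{cactus} is a connected graph in which no line lies on two cycles.

\begin{proposition}[Topology]\label{prop:top}\leavevmode
\begin{itemize}
\item[(a)] On a tree, $\kappa=\sqrt N$. On a cactus,
\[
\kappa\le\sqrt N\prod_{\text{cycles }O}\ \sum_{l\in O}\frac{\max_{j\in O}B_j}{B_l}.
\]
\item[(b)] On every graph that is not a cactus, $\kappa$ is unbounded on some compact set of positive susceptance vectors.
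\item[(c)] If the susceptances are integers, then $\kappa\le\sqrt N\,\tau$.
\item[(d)] Let all susceptances be one. For $q\ge3$ and $j\ge1$, there is a chain of $j$ cycles of length $q$ with $\tau=q^j$ and $\kappa\ge(q-1)^j$, so the exponent of $\tau$ in (c) cannot be lowered. On the square grid, $\kappa\ge2^{N/2-O(\sqrt N)}$.
\end{itemize}
\end{proposition}

Thus the decomposition is well conditioned on radial networks, while a chain of triangles with $101$ nodes already has $\kappa\ge2^{50}$. The obstruction in (b) is a nearly balanced Wheatstone bridge, as in Duffin's characterization of series-parallel networks~\cite{Duffin}. Parts (a) and (c) use the determinant expansion behind Kirchhoff's matrix-tree theorem.

\section{Case Study}\label{sec:case}

We now prove Theorem~\ref{thm:rel}(c) with two examples on one node. Put $\gamma=1+\theta$. On one node, the relative bias equals $\rho$ if $\E e_+=\gamma\,\E(-e)_+>0$.

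Let $X=[0,1]$, $U=[-3,3]$, $c^p(u)=u_+$ and $Kc(x)=ax$, where $0<a<1/2$. Let $d_k=-1$ for $k\ne2$, so that $f(x,d)=ax+(d_2-x)_+$. Take $\delta=a$. Then every $\hat x\in X$ solves $ED(\delta)$ with $\pi^0=0$, and $e=\pi_2-a$. We take $\pi_2=1$ if $d_2>\hat x$, and $\pi_2=0$ otherwise.

\emph{Two scenarios.} Let $d_2$ be $0$ or $1$ with equal probability, and let $a=1/(1+\gamma)$ and $\hat x=0$. The relative bias is $\rho$. We have $x^*=1$, $I=a/2$ and $J=0$, while
\[
\Loss(\hat x)=1/2-a=\theta I>0 .
\]

\emph{Uniform demand.} Let $d_2$ be uniform on $[0,1]$. For small $t>0$, let $a=t/(t+\gamma(1-t))$ and $\hat x=1-t$. The relative bias is again $\rho$. We have $x^*=1-a$ and $J=a^2/2$, while
\[
\Loss(\hat x)=(t-a)^2/2=(1-t)^2\theta^2J .
\]
Letting $t\to0$ completes the proof.

Ties in $ED$ are not the cause of these losses. Adding $\eta(x-\hat x)^2$ to the dispatch cost makes $\hat x$ the unique solution and leaves all prices unchanged. As $\eta\to0$, the loss, $I$ and $J$ converge to the values above.

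\section{Conclusion}

This paper gives two sharp answers to the question of how accurate the offset of~\cite{CMW} must be. Under the assumptions of Theorem~\ref{thm:abs}, distance to the exact offset controls the loss only through a network constant that can be exponentially large. For feasible runs, bias against realized prices controls the loss uniformly over networks and convex costs, and it does so to second order when demand is log-concave. We have not addressed how to learn an offset with small relative bias. As in~\cite{CMW}, the model has no ramping constraints between regulation periods.

\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Steps 1 and 2 prove (a), and steps 3 and 4 prove (b).

\emph{Step 1: Bounding the cost of a redispatch.} Let $y\in\R^N$ be a demand, and let $x,x'\in X$ be such that $V(y-x)$ and $V(y-x')$ are finite. We claim that
\begin{equation}\label{eq:lip}
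\big|c(x')+V(y-x')-c(x)-V(y-x)\big|\le\kappa\Lambda\|x'-x\|.
\end{equation}
Total generation equals $\one^\top y$, so subtracting a common constant from all marginal costs does not change the left side. After scaling, we may therefore assume that they lie in $[0,1]$.

Put $h=x'-x$. Let $u,u'$ be optimal regulation outputs for $x,x'$, with line flows $g,g'$. The vector $(u'-u,g'-g,1)$ lies in the subspace
\[
\{(z,r,t):\ \one^\top(z+th)=0,\ r=H(z+th)\}.
\]
Every vector of a subspace is a sum of nonzero vectors of minimal support in that subspace, whose nonzero entries have the signs of the corresponding entries of the given vector~\cite{Rock69}. Take such a sum and discard the terms with $t=0$. What remains is $\sum_jt_j(z^j,r^j,1)$, with $t_j>0$ and $\sum_jt_j=1$. The output $u+\sum_jt_jz^j$ balances the demand under $x'$. It lies between $u$ and $u'$ in each coordinate, and its flows lie between $g$ and $g'$. So it is feasible, and
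\[
V(y-x')-V(y-x)\le\sum_jt_j\sum_n(z^j_n)_+ .
\]

Fix $j$. By minimality, the columns of
$\left(\begin{smallmatrix}\one^\top&0\\ H&-\mathrm{Id}\end{smallmatrix}\right)$
in the support of $(z^j,r^j)$ are independent. This matrix has full row rank, so they extend to a nonsingular square submatrix. Let $A$ be its node columns, and let $Z$ be the lines whose columns it omits. Then $(A,Z)$ is a basis, $z^j$ is supported on $A$, and $r^j_Z=0$. Let $\pi$ be the basic price with $\pi_a=1$ where $z^j_a>0$, and $\pi_a=0$ on the rest of $A$. Since $\pi^\top(z^j+h)=\mu^\top r^j=0$, we get $\sum_n(z^j_n)_+=-\pi^\top h$.

Also $c(x')-c(x)\le m^\top h$, where $m$ is the indicator vector of $\{n:h_n>0\}$. Since $(m-\pi)^\top h\le\kappa\|h\|$ for every basic price, one side of~\eqref{eq:lip} follows. Exchanging $x$ and $x'$ gives the other.

\emph{Step 2: Bounding the redispatch.} The objective of $ED$ is $K\alpha$-strongly convex. The point $x^*$ solves $ED(\delta^*)$ and is feasible, so it solves robust $ED(\delta^*)$. Adding the quadratic growth inequalities at the minimizers $x^*$ and $\hat x$ gives
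\[
K\alpha\|\hat x-x^*\|^2\le(\delta-\delta^*)^\top(\hat x-x^*).
\]
Hence $K\|\hat x-x^*\|\le\|\delta-\delta^*\|/\alpha$. Summing~\eqref{eq:lip} over the $K$ periods and taking expectations proves (a).

\emph{Step 3: Constructing an extremal instance.} Let $m$ and $\pi=\lambda\one+H^\top\mu$ attain $\kappa$, with basis $(A,Z)$, and put $v=m-\pi$. Since $m$ is a maximizer, $|v_n|\ge1/2$ for all $n$.

Because $(A,Z)$ is a basis, there is a $p$ with $\one^\top p=0$ such that, for $l\in Z$, $(Hp)_l=-1$ if $\mu_l\ge0$ and $(Hp)_l=1$ otherwise. Set $\bar g_l=1$ on $Z$ and $\bar g_l=|(Hp)_l|+1$ elsewhere. Then $p$ minimizes $\pi^\top p'$ over $p'\in\mathcal P$.

For small $\eta>0$, choose the generators as follows.
\begin{itemize}
\item Dispatch generator $n$ has range $[-\eta,\eta]$ and cost $m_nx_n+\alpha x_n^2/2$.
\item Regulation generator $a\in A$ has range $[-1,1]$ and cost $\pi_au_a+\eta u_a^2$.
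\item Regulation generator $n\notin A$ has cost $u_n/2+\eta u_n^2$. Its range is $[-1,0]$ if $\pi_n\ge1/2$, and $[0,1]$ otherwise.
\end{itemize}
(Translations make outputs and costs nonnegative, if desired.) We may take $\Lambda=1+2(2+\alpha)\eta$.

Let $d_1=-p$ and $W(x)=V(d_1-x)+\pi^\top x$. A feasible $u$ costs at least $\pi^\top u$, and $\pi^\top(u+x)\ge0$ by the choice of $p$. So $W\ge0$. For small $x$, the unique $u$ supported on $A$ with $\one^\top(u+x)=0$ and $(H(u+x))_Z=0$ is feasible. It is linear in $x$ and costs $-\pi^\top x+\eta\|u\|^2$. Therefore
\begin{equation}\label{eq:W}
0\le W(x)\le C_0\eta\|x\|^2\quad\text{near }0,
\end{equation}
with $C_0$ independent of $\eta$.

We add one rare scenario for each node $n$. Let $p^n$ minimize $v_np'_n$ over $p'\in\mathcal P$. Let $u^n$ maximize $v_nu_n$ over $U$, with its other coordinates at the midpoints of their ranges. Put $y^n=u^n-p^n$. Any $x$ that is feasible for the demand $y^n$ has the form $(u^n-u)+(p'-p^n)$ with $u\in U$ and $p'\in\mathcal P$, so $v_nx_n\ge0$. Conversely, every small $x$ with $v_nx_n\ge0$ is feasible, by taking $u=u^n-x$. In periods $2,\dots,K$, let the demand be $d_1$ with probability $1-\eta$, and $y^n$ with probability $\eta/N$ for each $n$.

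\emph{Step 4: Computing its loss.} If $x$ is feasible in all scenarios, then $v^\top x\ge\|x\|/2$. Using $W\ge0$ for the demand $d_1$ and~\eqref{eq:lip} for the rare scenarios, we obtain
\begin{equation}\label{eq:low}
F(x)-F(0)\ge K(1-\eta)v^\top x-K\eta\kappa\Lambda\|x\|.
\end{equation}
So $x^*=0$ for small $\eta$. The objective of $ED(\delta^*)$ is $(Kv-\delta^*)^\top x+K\alpha\|x\|^2/2+KW(x)$. It is minimized at $0$, so~\eqref{eq:W} forces $\delta^*=Kv$.

For small $t>0$, let $\hat x=tv$, choose $w\in\partial W(\hat x)$, and put $\delta=\delta^*+K(\alpha\hat x+w)$. Then $\hat x$ solves $ED(\delta)$ and is feasible in all scenarios. The subgradient inequality for a step of length $\|\hat x\|$ in the direction of $w$, together with~\eqref{eq:W}, gives $\|w\|\le4C_0\eta\|\hat x\|$. By~\eqref{eq:low} and $\|v\|=\kappa$,
\[
\frac{\alpha\,\Loss(\hat x)}{\Lambda\|\delta-\delta^*\|}\ge\kappa\,\frac{\alpha(1-\eta-\eta\Lambda)}{\Lambda(\alpha+4C_0\eta)} .
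\]
The right side tends to $\kappa$ as $\eta\to0$.
\end{proof}

The proof of Theorem~\ref{thm:rel} needs two lemmas. In both, $\theta\ge0$, $w$ is any random variable with values in $[1,1+\theta]$, and $\tE[\,\cdot\,]=\E[w\,\cdot\,]/\E w$.

\begin{lemma}\label{lem:hinge}
Let $T$ have a log-concave density on $\R$. Put $\Psi(a)=\E\,1_{\{T>a\}}$, $\widetilde\Psi(a)=\tE\,1_{\{T>a\}}$ and $k(a)=\min\{\E(T-a)_+,\E(a-T)_+\}$. For all $a_0,a_1$, with $r=a_1-a_0$,
\begin{equation}\label{eq:hinge}
\int_{a_0}^{a_1}\Psi(t)\,dt+\theta r\Psi(a_1)-(1+\theta)r\widetilde\Psi(a_0)\le\theta^2k(a_1).
\end{equation}
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Both sides are unchanged when $(T,a_0,a_1)$ is replaced by its negative, and both are homogeneous under dilation. So assume $r=1$. Let $p_i=1-\Psi(a_i)$, $s_i=\Psi(a_i)$ and $q=p_1-p_0$, and put
\[
\beta=\int_{a_0}^{a_1}(s_0-\Psi(t))\,dt\ge0,\qquad\omega=\frac{\theta s_0}{1+\theta p_0}.
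\]
The bounds on $w$ give $\widetilde\Psi(a_0)\ge s_0/(1+\theta p_0)$. Hence the left side of~\eqref{eq:hinge} is at most $M-\beta$, where
\begin{equation}\label{eq:M}
M=\theta s_1-s_0\omega=(1+\theta)p_0\omega-\theta q .
\end{equation}
If $p_0=0$ or $s_1=0$, then $M\le0$ and we are done. Otherwise $q>0$, and we set $z=\ln(p_1/p_0)$ and $\zeta=\ln(s_0/s_1)$.

The functions $1-\Psi$ and $\Psi$ are log-concave~\cite{BB}. It follows that $1-\Psi(a_0+t)\ge p_0e^{zt}$ for $0\le t\le1$. It also follows that the density is at most $z$ to the right of $a_1$, and at most $\zeta$ to the left of $a_0$. Integrating these three facts gives
\[
\beta\ge\frac{p_0z}2,\qquad\E(T-a_1)_+\ge\frac{s_1^2}{2z},\qquad\E(a_1-T)_+\ge p_0+\frac{p_0^2}{2\zeta}.
\]
So it suffices to prove the two inequalities
\begin{equation}\label{eq:two}
M\le\frac{p_0z}2+\frac{\theta^2s_1^2}{2z},\qquad
M\le\frac{p_0z}2+\theta^2p_0+\frac{\theta^2p_0^2}{2\zeta}.
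\end{equation}

Consider the first. If $z\ge2\omega$, then $q\ge p_0z$ and the second form in~\eqref{eq:M} give $M\le(1-\theta)p_0z/2$. If $z<2\omega$, the first form gives $M\le\theta s_1-s_0z/2$, and we conclude with $\theta s_1\le z/2+\theta^2s_1^2/(2z)$.

For the second, $\omega\le\theta s_0$ gives $M\le\theta^2p_0+\theta p_0(s_0-q/p_0)$. The last factor is at most $s_0-q=s_1$, and also at most $1-q/p_1=p_0/p_1$. Since $z\ge q/p_1$ and $\zeta\le q/s_1$,
\[
s_0-q/p_0\le\sqrt{s_1p_0/p_1}\le\sqrt{p_0z/\zeta}.
\]
Finally, $\theta p_0\sqrt{p_0z/\zeta}\le p_0z/2+\theta^2p_0^2/(2\zeta)$. This proves~\eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\xi\in\R^N$ be log-concave. Let $\Phi:[0,1]\times\R^N\to\R\cup\{\infty\}$ be jointly convex and lower semicontinuous, with $\Phi(0,\xi)$ and $\Phi(1,\xi)$ integrable. Let $Y$ be integrable, and suppose that almost surely $\Phi(s,\xi)\ge\Phi(0,\xi)-sY$ for all $s$. Put $G(s)=\E\Phi(s,\xi)$, and suppose that its left derivative $G'(1)$ is finite. Then
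\begin{equation}\label{eq:main}
G(0)-G(1)-\theta G'(1)\le(1+\theta)\tE Y+\theta^2\big[G(1)-\Phi(1,\E\xi)\big].
\end{equation}
\end{lemma}

\begin{proof}
If $\xi$ is constant, this follows from $-G'(1)\le G(0)-G(1)\le Y$. Otherwise, identify the affine hull of its support with $\R^n$. Then $\xi$ has a log-concave density $\varrho$, which is positive and continuous on the interior $\Omega$ of the support, and $\E\xi\in\Omega$. Integrability and convexity make $\Phi$ finite on $[0,1]\times\Omega$.

For $i=0,1$, write $\varphi_i=\Phi(i,\cdot)$ and $y_i=-\partial_sΦ(i,\cdot)$. Steps 1 and 2 prove, under extra regularity, that
\begin{equation}\label{eq:smooth}
\E\big[\varphi_0(\xi)-\varphi_1(\xi)+\theta y_1(\xi)\big]-(1+\theta)\tE y_0(\xi)\le\theta^2\big[\E\varphi_1(\xi)-\varphi_1(\E\xi)\big].
\end{equation}
Step 3 deduces~\eqref{eq:main}.

\emph{Step 1: Treating smooth functions of one variable.} Suppose that $\xi=T$ takes values in $[0,1]$ and that $\Phi$ is continuously differentiable on $[0,1]^2$. Let $[u_-,u_+]$ contain all slopes of $\varphi_0$ and $\varphi_1$. For $u$ in this interval, let $a_i(u)$ be the length of $\{t\in[0,1]:\varphi_i'(t)\le u\}$. Then $a_i$ is nondecreasing, and for $t\in(0,1]$ we have $t>a_i(u)$ exactly when $\varphi_i'(t)>u$. Hence
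\begin{equation}\label{eq:rep}
\varphi_i(t)=\varphi_i(0)+u_-t+\int_{u_-}^{u_+}(t-a_i(u))_+\,du .
\end{equation}
Put $r=a_1-a_0$ and $c_0=\varphi_0(0)-\varphi_1(0)$. Given $t\in(0,1]$, let $v=\varphi_0'(t)$ and $t'=a_1(v)$. By~\eqref{eq:rep},
\begin{align*}
\varphi_0(t)+v(t'-t)&=\varphi_0(0)+u_-t'+\int_{u_-}^v(t'-a_0(u))\,du,\\
\varphi_1(t')&=\varphi_1(0)+u_-t'+\int_{u_-}^v(t'-a_1(u))\,du .
\end{align*}
Joint convexity gives $\varphi_1(t')\ge\varphi_0(t)+v(t'-t)-y_0(t)$. This proves the first inequality below. The second follows by applying the first to $\Phi(1-s,t)$:
\[
y_0(t)\ge c_0+\int_{u_-}^{u_+}r(u)1_{\{t>a_0(u)\}}\,du,\qquad
y_1(t)\le c_0+\int_{u_-}^{u_+}r(u)1_{\{t>a_1(u)\}}\,du .
\]
Insert these bounds and~\eqref{eq:rep} into the left side of~\eqref{eq:smooth}. The constant $c_0$ cancels, and what remains is the integral over $u$ of the left side of~\eqref{eq:hinge}. Since $k(a)=\E(T-a)_+-(\E T-a)_+$, the right side of~\eqref{eq:smooth} equals $\theta^2\int k(a_1(u))\,du$. So Lemma~\ref{lem:hinge} gives~\eqref{eq:smooth}.

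\emph{Step 2: Localizing to a segment.} Now let $n$ be arbitrary. Suppose that $\Phi$ is finite and convex on $S\times\Omega$ for an open interval $S\supset[0,1]$. Suppose also that it is differentiable at $(0,z)$ and $(1,z)$ for almost every $z\in\Omega$, and that $y_0(\xi)$ and $y_1(\xi)$ are integrable.

We use the localization lemma~\cite[Lemma~2.5]{LS}. It states that if $g_1,g_2$ are lower semicontinuous integrable functions on $\R^n$ with positive integrals, then there are $a,b\in\R^n$ and an affine $\ell:[0,1]\to\R_+$ such that $\int_0^1\ell(t)^{n-1}g_j((1-t)a+tb)\,dt>0$ for $j=1,2$.

Let $\psi\le\varphi_1$ be affine with $\psi(\E\xi)=\varphi_1(\E\xi)$, and put
\[
R=\varphi_0-\varphi_1+\theta y_1-\theta^2(\varphi_1-\psi).
\]
If~\eqref{eq:smooth} fails, there is a number $\nu$ with $\E R(\xi)>(1+\theta)\nu$ and $\nu>\tE y_0(\xi)$. Then both
\[
R_1=R-(1+\theta)\nu,\qquad R_2=(1+\theta)(\nu-y_0)_+-(y_0-\nu)_+
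\]
have positive expectation, the second because $R_2\ge w(\nu-y_0)$.

Exhaust $\Omega$ by increasing bounded open convex sets $\Omega_j$ with closures in $\Omega$. The cutoff $\chi=\min\{1,j\,\mathrm{dist}(\cdot,\R^n\setminus\Omega_j)\}$ is continuous and log-concave. For large $j$, the integrals of $R_1\chi\varrho$ and $R_2\chi\varrho$ are still positive.

Next replace $\Phi$ by its convolution with a symmetric mollifier of small radius, keeping $\psi$ and $\nu$. The new function is smooth and convex near $[0,1]\times\mathrm{supp}\,\chi$. By Jensen's inequality it dominates the old one, so $\varphi_1\ge\psi$ persists. As the radius tends to zero, the new $\varphi_i$ and $y_i$ converge to the old ones boundedly and almost everywhere on $\mathrm{supp}\,\chi$. This is because subgradients of a finite convex function are locally bounded, and are continuous at points of differentiability~\cite[Section~24]{Rock70}. So both integrals stay positive, and their integrands are now continuous with compact support.

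The localization lemma yields a segment, with the log-concave weight $\ell^{n-1}\chi\varrho$, on which $R_1$ and $R_2$ have positive means. Restrict the segment to the support of this weight and parametrize it by $[0,1]$. Apply step 1 to it, with $w=1+\theta$ on $\{y_0<\nu\}$ and $w=1$ elsewhere. With expectations now taken on the segment, $\E R_2>0$ says that $\tE y_0<\nu$. Since $\varphi_1\ge\psi$, the bracket on the right of~\eqref{eq:smooth} is at most $\E(\varphi_1-\psi)$. Step 1 therefore gives $\E R\le(1+\theta)\tE y_0<(1+\theta)\nu$. This contradicts $\E R_1>0$.

\emph{Step 3: Removing the regularity.} A finite convex function is differentiable almost everywhere~\cite[Theorem~25.5]{Rock70}. So, for almost every $s\in(0,1)$, $\Phi$ is differentiable at $(s,z)$ for almost every $z\in\Omega$. For such $s$, almost surely
\[
-Y\le\partial_s\Phi(s,\xi)\le\frac{\Phi(1,\xi)-\Phi(s,\xi)}{1-s}.
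\]
Thus the derivative is integrable, and its mean is at most $G'(1)$. Take two such values $s_0<s_1$, and apply step 2 after mapping $[s_0,s_1]$ affinely onto $[0,1]$. This gives
\[
G(s_0)-G(s_1)-\theta(s_1-s_0)G'(1)\le(1+\theta)(s_1-s_0)\tE Y+\theta^2\big[G(s_1)-\Phi(s_1,\E\xi)\big].
\]
For $z\in\Omega$, the function $\Phi(\cdot,z)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Moreover $|\Phi(s,\xi)|\le|\Phi(0,\xi)|+|\Phi(1,\xi)|+|Y|$, so $G$ is continuous. Letting $s_0\to0$ and $s_1\to1$ proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Part (c) was proved in Section~\ref{sec:case}. We prove (a) and (b) in the extended form stated after the theorem, which reduces to the theorem when $e_0=0$.

Put $h=x^*-\hat x$, $\Delta=h^\top(e-e_0)$ and $b=\|e_0\|\,\mathrm{diam}\,X$. The hypothesis $\E\Delta\le\rho\,\E|\Delta|$ is equivalent to $\E\Delta_+\le(1+\theta)\E(-\Delta)_+$. Let $w=1+\theta$ on $\{\Delta<0\}$ and $w=1$ elsewhere. Then $\E[w\Delta]\le0$, and hence
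\begin{equation}\label{eq:w}
\tE\,h^\top e\le b .
\end{equation}
For $s\in[0,1]$, condition~\eqref{eq:kkt} and the subgradient inequality give
\begin{equation}\label{eq:sub}
Kc(\hat x+sh)\ge Kc(\hat x)-sY_0,\qquad V(d_k-\hat x-sh)\ge V(d_k-\hat x)-sY_k,
\end{equation}
where $Y_0=-(K\pi^0+\delta)^\top h$ and $Y_k=\pi_k^\top h$. Note that $\sum_{k=0}^KY_k=h^\top e$.

For (a), let $r(x)=f(x,d)-\min_{x'\in X}f(x',d)\ge0$, so that $\E r(x^*)=I$. Summing~\eqref{eq:sub} at $s=1$ gives $r(\hat x)\le r(x^*)+h^\top e$. By~\eqref{eq:w},
\[
I+\Loss(\hat x)=\E r(\hat x)\le\E[w\,r(\hat x)]\le\E[w\,r(x^*)]+b\,\E w\le(1+\theta)(I+b).
\]

For (b), let $G_0(s)=Kc(\hat x+sh)$ and $G_k(s)=\E V(d_k-\hat x-sh)$. These convex functions sum to $F(\hat x+sh)$, which is minimized at $s=1$. Their left derivatives at $1$ exceed $-\infty$ and have a nonpositive sum, so all of them are finite. Apply Lemma~\ref{lem:main} to $\Phi(s,z)=V(z-\hat x-sh)$ with $\xi=d_k$ and $Y=Y_k$, for each $k\ge1$. Apply it also to $G_0$, with a constant $\xi$ and $Y=Y_0$. Use the same $w$ throughout. The brackets in~\eqref{eq:main} add up to $J$, so summing gives
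\[
\Loss(\hat x)-\theta\sum_{k=0}^KG_k'(1)\le(1+\theta)\tE\,h^\top e+\theta^2J .
\]
Since $\sum_kG_k'(1)\le0$, it follows from~\eqref{eq:w} that $\Loss(\hat x)\le\theta^2J+(1+\theta)b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\pi_k$ be the system prices under $Q$, and let $\pi^0=\pi_1$. Then $K\pi^0+\delta=\E_Q\sum_k\pi_k$, so~\eqref{eq:kkt} holds. Strict convexity of $c$ gives uniqueness. The laws $P$ and $Q$ have the same null sets and the same integrable functions, so these data form a run under $P$. Since $\E_Qe=0$, every $h$ satisfies $\E(h^\top e)_+\le\gamma\,\E(-h^\top e)_+$. The relative bias is therefore at most $(\gamma-1)/(\gamma+1)$, and Theorem~\ref{thm:rel} applies with $\theta=\gamma-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
We prove (c), (a), (b) and (d) in turn.

\emph{Step 1: Expanding prices over spanning trees.} Let $\bar C$ be $C$ with one row deleted. The map $\phi\mapsto CB\bar C^\top\phi$ is a bijection from $\R^{N-1}$ onto the balanced injections, and the corresponding flow is $B\bar C^\top\phi$. Given $A$ and $Z$ with $|A|=|Z|+1$, let $S$ consist of the rows of $C$ indexed by nodes outside $A$ and the unit rows indexed by $Z$. Then $M=SB\bar C^\top$ is square, and $(A,Z)$ is a basis exactly when $\det M\ne0$. Both $S$ and $\bar C$ are totally unimodular, and the nonzero maximal minors of $\bar C$ correspond to spanning trees. The Cauchy--Binet formula gives
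\begin{equation}\label{eq:CB}
\det M=\sum_{\mathcal T}\sigma_{\mathcal T}B_{\mathcal T},\qquad\sigma_{\mathcal T}\in\{0,\pm1\}\text{ independent of }B.
\end{equation}

Let $\pi$ be a basic price for a basis $(A,Z)$, and let $n\notin A$. There is a unique $z$ supported on $A$ that serves a unit load at $n$ with no flow on $Z$. Then $\pi_n=\pi^\top z\le\sum_{a\in A^+}z_a$, where $A^+=\{a:z_a>0\}$. By Cramer's rule, this sum equals $|\det(S'B\bar C^\top)/\det M|$, where $S'$ is $S$ with the row of $n$ replaced by the sum of the rows of $C$ over $A^+$. Apart from its unit rows, $S'$ has at most one $+1$ and one $-1$ in each column, so it too is totally unimodular. The numerator thus has the form~\eqref{eq:CB}, and
\[
\pi_n\le\tau/|\det M|.
\]
This also holds for $n\in A$, as the right side is at least one. The vector $\one-\pi$ is a basic price for the same basis. Hence, for every $m\in[0,1]^N$,
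\begin{equation}\label{eq:kap}
\|m-\pi\|\le\sqrt N\,\tau/|\det M|.
\end{equation}
For integer susceptances $|\det M|\ge1$, which proves (c).

\emph{Step 2: Excluding cancellation on a cactus.} We show that if $\det M$ vanishes for one positive $B$, then it vanishes for every positive $B'$. Orient each cycle consistently. Vanishing at $B$ means that there is a flow $g\ne0$ with $g_Z=0$, with $(Cg)_n=0$ for $n\notin A$, and with $\sum_{l\in O}g_l/B_l=0$ on every cycle $O$.

On a cycle where $g$ is not identically zero, it takes both signs. Multiply its positive entries there by a common positive factor, so that the cycle equation holds for $B'$. This transformation is strictly increasing and fixes zero. So it preserves zero flows, and it preserves the sign of the net flow from each node into the cycle, which is a difference of two consecutive entries.

The blocks of a cactus are its cycles and bridges, and they are arranged in a tree. Proceed outward from a root block. At each cut node, rescale the child blocks by positive factors so that all nonzero net flows from that node into its blocks are the same positive multiple of their original values. The resulting flow $g'\ne0$ vanishes on $Z$ and satisfies the cycle equations for $B'$. Each $(Cg')_n$ is a positive multiple of $(Cg)_n$. So $\det M$ vanishes at $B'$.

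For a basis, \eqref{eq:CB} therefore has constant sign over all positive $B$. Letting $B$ tend to the indicator of $\mathcal T$ shows that every nonzero $\sigma_{\mathcal T}$ has this sign. Thus $|\det M|\ge\min_{\mathcal T}B_{\mathcal T}$. A spanning tree of a cactus omits one line from each cycle, so $\tau/\min_{\mathcal T}B_{\mathcal T}$ is the product in (a), and~\eqref{eq:kap} gives the bound. On a tree the product is empty, and $\pi=\one$, $m=0$ attains $\sqrt N$.

\emph{Step 3: Balancing a bridge.} A graph that is not a cactus has two nodes joined by three internally disjoint paths. As the graph is simple, two of the paths have interior nodes, say $a$ and $a'$. Let $l$ be a line of the third path. There are simple paths from $a$ to $a'$ that cross $l$ in either direction, and each extends to a spanning tree.

The flow on $l$ under a unit transfer from $a$ to $a'$ is $D=H_{la}-H_{la'}$. As $B$ tends to the indicators of these two trees, $D$ tends to $1$ and to $-1$. So there is a compact segment of positive susceptance vectors on which $D$ takes arbitrarily small positive values. Where $D>0$, the pair $(\{a,a'\},\{l\})$ is a basis, and $\pi_n=(H_{ln}-H_{la'})/D$ is a basic price. Its values at the two ends of $l$ differ by $B_lR_l/D$, where $R_l$ is the effective resistance between these ends. Since $B_lR_l$ is bounded away from zero on the segment and $\kappa\ge\|\pi\|$, this proves (b).

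\emph{Step 4: Constructing exponential prices.} Take $j$ cycles, each with nodes labeled $0,\dots,q-1$. Identify node $q-1$ of each cycle with node $1$ of the next. Then $\tau=q^j$. Let $Z$ contain the line $\{q-1,0\}$ of every cycle. Let $A$ contain node $0$ of every cycle and node $1$ of the first.

For $l\in Z$, row $l$ of $H$ is a nonconstant affine function of the label on the cycle of $l$, and it is constant on each part of the graph attached to that cycle. So the vectors $\lambda\one+H^\top\mu$, with $\mu$ supported on $Z$, form the $(j+1)$-dimensional space of vectors that are affine in the label on every cycle. Such a vector is determined by its values on $A$, so $(A,Z)$ is a basis. Give the price $1$ to node $1$ of the first cycle, and $0$ to the rest of $A$. Each cycle multiplies the price by $q-1$, so $\kappa\ge(q-1)^j$. Since $N=j(q-1)+1$ and $\ln(q-1)/\ln q\to1$, no power of $\tau$ below one can serve in (c).

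On the square grid, take the path that runs through the interior nodes of the even-numbered interior rows, joining consecutive such rows alternately at their right and left ends. It is an induced path with $k=N/2-O(\sqrt N)$ nodes, and the set $W$ of the remaining nodes is connected. Let $Z$ be a spanning tree of $W$. Since $L(\lambda\one+H^\top\mu)=C\mu$, the vectors with $\mu$ supported on $Z$ are exactly the functions that are harmonic outside $W$.

Let $n$ be a boundary node adjacent to the first node of the path, let $a$ be its last node, and put $A=(W\setminus\{n\})\cup\{a\}$. Let $\omega>0$ be the probability that simple random walk from $a$ first enters $W$ at $n$. A function $\pi$ that is harmonic outside $W$ and vanishes on $W\setminus\{n\}$ satisfies $\pi_a=\omega\pi_n$. So $(A,Z)$ is a basis, and choosing $\pi_a=1$ gives a basic price with $\pi_n=1/\omega$. To enter at $n$, the walk must stay on the path for at least $k-1$ steps, and each step does so with probability at most $1/2$. Hence $\kappa\ge2^{k-1}$, which completes (d).
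\end{proof}

\end{document}
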